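\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Utility Ghost with eligibility lists:\\ The first move is worth at most one precinct per district}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Utility Ghost is a redistricting protocol in which two parties alternately assign precincts to districts.
Mixon and Villar introduced it and proved it fair for an exactly tied electorate without geography.
We consider precincts of equal population, districts of prescribed sizes, and arbitrary lists of the districts that each precinct may join.
For every electorate and every number of districts, we prove that whatever margins a party can guarantee under one order of play, it can guarantee under the other, up to one precinct per district.
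This bound is sharp.
With $m$ precincts per district, the two seats--votes curves therefore agree up to a swing of $2/m$.
We also prove that under any fixed system of linear rules on finitely many classes of precincts, the order of play is worth a bounded number of precincts.
Neither result extends to the bare requirement of contiguity.
\end{abstract}

\section{Introduction}

A redistricting protocol lets two rival parties draw a map together, in the hope that their interests will cancel.
A basic test of such a protocol is \textbf{partisan symmetry}~\cite{GK}: if the parties were to trade voters, they should also trade seats.
Even when the rules never mention party names, a protocol can fail this test, because one party has to go first.
If that role is valuable, then the dispute over the map becomes a dispute over who starts.

The I-cut-you-freeze protocol of Pegden, Procaccia and Yu~\cite{PPY} is symmetric in the limit of many districts when geography is ignored, but with two districts the opener draws the whole map.
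Mixon and Villar~\cite{MV} designed \textit{Utility Ghost} to remove this advantage.
They proved that optimal play ends in a tie when there is no geography, the electorate is exactly tied, and there is an even number of districts of sufficiently large odd size.
For other electorates, and for states with geography, their evidence consists of computations on two states with ten counties each.
Liang and Amenta~\cite{LA} gave upper and lower bounds on the seats of a minority party, again without geography.
They conjectured that the results depend only trivially on who starts, and they asked for an analysis with geometric and legal constraints.
Guarantees of other kinds, for other procedures, appear in~\cite{LRY,TF,BPT}.

In this paper, we bound the value of the order of play in Utility Ghost for all electorates at once.
Our main result concerns precincts of equal population, each restricted to an arbitrary list of districts, such as those with nearby centers.
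We convert any strategy for one order of play into a strategy for the other, at a cost of at most one precinct in each district.
This cost does not depend on the number of precincts, the number of districts, the lists or the votes, and it cannot be lowered.
If the parties place $D$ precincts per turn, the cost is $D$.
Partisan symmetry follows, with an explicit error that vanishes as precincts become small.
In the single-voter model of Liang and Amenta, we show that the order of play is worth at most one seat and $k$ voters, where $k$ is the number of districts.
Finally, we obtain a bound independent of the number of precincts for any fixed system of linear rules on finitely many classes of precincts.
Such rules can express unequal populations, population tolerances, demographic quotas and center-based compactness.

We do not solve the game.
Instead, a party plays an imagined copy of the game alongside the actual one.
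This form of strategy stealing is known as the imagination strategy~\cite{BKR}, and statements that the opening move is worth at most one unit are familiar from the game matching number~\cite{CKOW} and from round-robin allocation~\cite{CKMPSW}.
The difficulty in Utility Ghost is that a single extra move can force assignments in every district.
Later moves then cannot be copied between the two games, and each substitution makes the games differ further.
We show that whenever a substitution increases the difference, the state splits into parts that no longer interact, and the difference is shared between them.
The tools are alternating paths and a decomposition in the spirit of Dulmage and Mendelsohn~\cite{DM}.

Section~2 describes the model and gives two examples that mark the limits of our results.
Section~3 contains the theorems and their proofs, and Section~4 discusses what remains open.

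\section{Utility Ghost and eligibility lists}

A state consists of a set $\mathcal{A}$ of $n$ \textit{atoms} (precincts, say), to be divided among the districts $[k]=\{1,\ldots,k\}$.
Some nonempty collection of maps $\sigma\colon\mathcal{A}\to[k]$ is declared admissible.
A move $(a,j)$ assigns an unassigned atom $a$ to district $j$.
It is legal if some admissible map agrees with it and with all earlier moves.
There are no passes, so the game ends with an admissible map after $n$ moves.

The parties are $A$ and $B$.
A \textbf{schedule} is a word $w\in\{A,B\}^n$ whose $r$th letter names the party that makes move $r$.
In the \textbf{$D$-batch game}, the parties alternate turns of $D$ moves each, and the last turn may be shorter.
The game of~\cite{MV} is the case $D=1$.
An \textbf{outcome} of a strategy is a final map that can arise when one party follows that strategy and the other plays arbitrarily.

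A \textbf{list geometry} consists of a list $E(a)\subseteq[k]$ for each atom and a size $m_j$ for each district.
A map is admissible if
\[
\sigma(a)\in E(a)\quad\text{for every }a,
\qquad
|\sigma^{-1}(j)|=m_j\quad\text{for every }j.
\]
Taking every list to be $[k]$ gives the non-geometric model.
To impose compactness, one may fix district centers (cf.~\cite{Hess}) and let each atom join only those within a given distance or travel time.
To guarantee contiguity, one may reserve a connected core for each district and let every other atom join only the districts whose cores it touches.

In a list geometry, all atoms have the same population.
Atom $a$ has a \textbf{margin} $\mu(a)\in[-1,1]$, namely its votes for $A$ minus its votes for $B$, divided by its population.
The margins are arbitrary.
The \textbf{tally} of district $j$ is
\[
t_j(\sigma)=\sum_{a\in\sigma^{-1}(j)}\mu(a).
\]
Under a uniform swing $\delta\in\mathbb{R}$, party $A$ wins district $j$ if $t_j(\sigma)/m_j+\delta>0$.

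To see how far one move can reach, arrange $k\geq3$ districts around a lake, with one shared atom between each pair of neighbors.
Suppose all other atoms have singleton lists, and each district has room for exactly one shared atom.
Then assigning any shared atom determines all the others, so the opening move affects every district.
The next two examples measure what an opening can be worth.

\subsection{Redistricting across a shared border}
\label{sec.border}

Take two districts of size $m\geq3D$.
Reserve $m-D$ atoms of margin $0$ for district $1$, and $m-D$ atoms of margin $-1$ for district $2$.
The remaining $2D$ atoms may join either district.
Half of them have margin $1$, and half have margin $-1$.

In the $D$-batch game, the opener can fix the map by placing $D$ shared atoms in district $1$.
If $A$ starts, it forces $t_1=D$ and wins a seat whenever $\delta>-D/m$.
If $B$ starts, it forces $t_1=-D$ and $t_2=2D-m\leq-D$, so that $A$ wins no seat unless $\delta>D/m$.
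Thus the order of play can be worth $D$ atoms in a district, or $2D$ in its tally, or a swing of $2D/m$.
Theorem~\ref{thm.main} will show that no list geometry is worse.

\subsection{Redistricting a ring-shaped state}
\label{sec.ring}

Some hypothesis on the admissible maps is necessary.
Arrange $km$ atoms in a cycle, where $k\geq2$ and $m\geq8k$ is even, and admit all maps whose districts are contiguous of size $m$.
Cut the cycle into $2k$ consecutive arcs of $m/2$ atoms.
Give each atom in arc $i$ the margin
\[
y_i=(-1)^i\,\frac{i-k}{k}\quad(1\leq i<2k),\qquad y_{2k}=0.
\]
Since $y_{2k-i}=-y_i$, the electorate is tied.
For $1\leq i<k$, we have $y_{2i-1}+y_{2i}=1/k$ and $y_{2i}+y_{2i+1}=-1/k$.
Hence each party has a target partition in which it leads $k-1$ districts by a tally of $m/(2k)$.

Let $D=1$.
The opener takes the first atom $a$ of a district in its target and plays $(a,1)$.
The arcs $\{a,\ldots,a+m-1\}$ and $\{a-m+1,\ldots,a\}$ meet only in $a$.
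If the reply is $(b,1)$, then one of these arcs contains $b$.
If the reply puts $b$ in another district, then one of them avoids $b$.
The opener chooses such an arc and assigns its other end to district $1$, unless the reply already did so.
This move is legal, and it fixes the partition as either the target or its rotation by one atom.
That rotation changes each tally by at most $2$.
So whichever party starts wins $k-1$ seats, each by an average margin of at least $1/(4k)$, however large $m$ is.

\section{Theory}

For a map $\sigma$, a district $j$ and a threshold $\theta\in\mathbb{R}$, let $g_j(\sigma,\theta)$ be the number of atoms in $\sigma^{-1}(j)$ with margin at least $\theta$.
We state our results for $A$.
They apply to $B$ after negating the margins.

\begin{theorem}[Main result]
\label{thm.main}
Fix a list geometry, arbitrary margins, and $D\geq1$, and let $\{X,Y\}=\{A,B\}$.
For every strategy $\Gamma'$ of $A$ in the $D$-batch game that $X$ starts, there is a strategy $\Gamma$ of $A$ in the $D$-batch game that $Y$ starts with the following property.
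For every outcome $\sigma$ of $\Gamma$, there is an outcome $\sigma'$ of $\Gamma'$ such that
\begin{equation}
\label{eq.main}
g_j(\sigma,\theta)\geq g_j(\sigma',\theta)-D
\qquad\text{for all }j\in[k]\text{ and }\theta\in\mathbb{R}.
\end{equation}
In particular, $t_j(\sigma)\geq t_j(\sigma')-2D$ for all districts $j$ simultaneously.
\end{theorem}

Inequality~\eqref{eq.main} says that the $i$th best atom of each district under $\sigma$ is at least as good for $A$ as the $(i+D)$th best under $\sigma'$.
The theorem applies in both directions, so it also bounds any advantage of moving second.

\begin{corollary}[Partisan symmetry]
\label{cor.symmetry}
Consider the $D$-batch game on a list geometry whose districts all have size $m$, with arbitrary margins $\mu$.
\begin{itemize}
\item[(a)]
Let $s_X(\delta)$ be the number of seats that $A$ wins under optimal play when $X$ starts and the swing $\delta$ is known.
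Then for every $\delta$,
\[
s_A(\delta-2D/m)\leq s_B(\delta)\leq s_A(\delta+2D/m).
\]
Consequently, $s_A(\delta)=s_B(\delta)$ outside a set of swings of measure at most $2Dk/m$.
\item[(b)]
Suppose instead that each district $j$ receives a random swing $\xi_j$ after the game.
The swings may be dependent, but each has a density bounded by $\rho$.
Let $V_X(\mu)$ be the value of the game that $X$ starts when the payoff is the expected fraction of seats won by $A$.
Then
\[
|V_A(\mu)-V_B(\mu)|\leq 2\rho D/m.
\]
If each $\xi_j$ is symmetric about $0$, then also $|V_A(\mu)+V_A(-\mu)-1|\leq2\rho D/m$.
\end{itemize}
\end{corollary}

The last inequality says that trading voters trades expected seat shares, up to $2\rho D/m$, even though the same party starts both games.

To describe the strategy, we need a way to compare two games in progress.
A \textbf{position} is a pair $P=(U,c)$, where $U$ is the set of unassigned atoms and $c_j$ is the number of vacancies in district $j$.
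A \textbf{completion} of $P$ is a function $\tau\colon U\to[k]$ that respects the lists and has $|\tau^{-1}(j)|=c_j$ for every $j$.
We consider only positions that have a completion.
The move $(a,j)$ is legal in $P$ exactly when $a\in U$ and some completion sends $a$ to $j$.
We write $P-(a,j)$ for the resulting position.

Given positions $P=(U,c)$ and $P'=(U',c')$, place $|c_j-c'_j|$ tokens at each district $j$.
The \textbf{defects} of the pair are these tokens together with the atoms of $U\triangle U'$.
A defect is \textit{positive} if it is an atom of $U\setminus U'$ or a token at a district with $c'_j>c_j$.
Otherwise it is \textit{negative}.
For a set $K\subseteq\mathcal{A}\sqcup[k]$ of atoms and districts, let $c(K)$ be the total number of vacancies in its districts.
Then
\begin{equation}
\label{eq.count}
\big(c(K)-|U\cap K|\big)-\big(c'(K)-|U'\cap K|\big)
=\operatorname{neg}(K)-\operatorname{pos}(K),
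\end{equation}
where $\operatorname{neg}(K)$ and $\operatorname{pos}(K)$ count the defects of each sign in $K$.

Call $K$ \textbf{sealed} for $P$ if, for every completion $\tau$ of $P$ and every $a\in U$, we have $a\in K$ if and only if $\tau(a)\in K$.
A sealed set remains sealed after a legal move, and the difference of two sealed sets is sealed.
A sealed set also satisfies $c(K)=|U\cap K|$.

We say that $P$ and $P'$ are \textbf{near} if $\mathcal{A}\sqcup[k]$ can be partitioned into \textit{blocks}, each sealed for both positions and each containing at most two defects.
This relation is symmetric.
By~\eqref{eq.count}, each block contains either no defects or exactly one of each sign.

Near positions may have many defects in total.
The first lemma shows that they nevertheless offer almost the same possibilities to any one district.

\begin{lemma}
\label{lem.exchange}
Suppose $P$ and $P'$ are near, $\tau$ is a completion of $P$, and $j\in[k]$.
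Then some completion of $P'$ sends all but at most one of the atoms of $\tau^{-1}(j)$ to $j$.
If $c'_j>c_j$, then some completion of $P'$ sends all of them to $j$.
\end{lemma}

\begin{proof}
Let $K$ be the block containing $j$, and let $\pi$ be any completion of $P'$.
We use $\pi$ outside $K$.
If $K$ has no defects, we use $\tau$ inside $K$, and we are done.

Otherwise, form a directed multigraph on the districts of $K$ and two extra vertices $p$ and $q$.
Each atom $b\in K\cap(U\cup U')$ gives an arc from $\tau(b)$ to $\pi(b)$, where we put $\tau(b)=p$ if $b\notin U$ and $\pi(b)=q$ if $b\notin U'$.
District $i$ has outdegree $c_i$ and indegree $c'_i$.
Outdegree minus indegree therefore equals $1$ at one vertex, given by the negative defect, and $-1$ at one vertex, given by the positive defect.
It is $0$ everywhere else.
Hence there is a simple directed path from the first of these vertices to the second.
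An atom of $K\cap(U\triangle U')$ gives the only arc at $p$ or at $q$, so it lies on this path.

Assign the atoms of $K\cap U'$ on the path according to $\pi$, and the other atoms of $K\cap U'$ according to $\tau$.
Compared with $\tau$, each district $i\in K$ has a net gain of $c'_i-c_i$ atoms, so we obtain a completion of $P'$.
The atoms that $j$ loses correspond to the arcs of the path that leave $j$.
There is at most one such arc.
If $c'_j>c_j$, then the path ends at $j$ and there is none.
\end{proof}

The second lemma is the key step.
It shows that nearness survives when a move cannot be copied, whichever atom is substituted.

\begin{lemma}
\label{lem.repair}
Suppose $P$ and $P'$ are near, and $(a,j)$ is legal in $P$ but not in $P'$.
Then $Q=P-(a,j)$ is near $P'$.
It is also near $P'-(a',j)$ for every move $(a',j)$ that is legal in $P'$.
\end{lemma}

\begin{proof}
Let $Q'$ denote either $P'$ or $P'-(a',j)$, and let $K$ be the block containing $j$.
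Since $K$ is sealed for both positions, it contains $a$ and $a'$.
Apart from $a$, passing from $(P,P')$ to $(Q,Q')$ creates at most one defect.
This is a token at $j$ if $Q'=P'$, and the atom $a'$ otherwise.

\textbf{Case I:} $a\notin U'$.
Then $a$ is a defect of $(P,P')$ but not of $(Q,Q')$.
The number of defects in $K$ does not increase, so the same blocks work.

\textbf{Case II:} $a\in U'$.
Now $a$ becomes a defect, and we will split $K$.
Fix a completion $\pi$ of $P'$.
Draw an arrow from each district $i\in K$ to each atom of $\pi^{-1}(i)$, and from each atom $b\in K\cap U'$ to each district of $E(b)\cap K$.
Let $S\subseteq K$ consist of $j$ and everything reachable from $j$.
The atoms of $S$ are exactly those that $\pi$ sends into $S$.
Thus
\begin{equation}
\label{eq.tight}
c'(S)=|U'\cap S|,
\qquad\text{and}\qquad
E(b)\cap K\subseteq S\ \text{ for every atom }b\in S.
\end{equation}
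Since $K$ is sealed, every completion of $P'$ sends $U'\cap S$ into $S$, and these atoms fill all the vacancies there.
So $S$ is sealed for $P'$.

We claim that $a\notin S$.
Otherwise, take a shortest path $j=j_0,b_0,j_1,b_1,\ldots,j_l,b_l=a$.
Modify $\pi$ by sending $b_i$ to $j_{i+1}$ for $i<l$ and sending $a$ to $j$.
The result is a completion of $P'$, which contradicts the illegality of $(a,j)$.

Every completion of $P$ that sends $a$ to $j$ sends all of $(U\cap S)\cup\{a\}$ into $S$.
Such a completion exists, so $c(S)-|U\cap S|\geq1$.
By~\eqref{eq.count} and~\eqref{eq.tight},
\[
1\leq c(S)-|U\cap S|=\operatorname{neg}(S)-\operatorname{pos}(S)\leq\operatorname{neg}(K)\leq1.
\]
Equality holds throughout, and this has two consequences.
First, the atoms of $(U\cap S)\cup\{a\}$ fill all the vacancies that $P$ has in $S$, so $S$ is sealed for $Q$.
Second, $S$ contains the negative defect of $K$, and $K\setminus S$ contains the positive one.

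Replace the block $K$ by $S$ and $K\setminus S$, both of which are sealed for $Q$ and $Q'$.
The new defect $a$ lies in $K\setminus S$.
The other new defect, if any, lies in $S$, because $j\in S$ and $S$ is sealed for $P'$.
Each new block therefore has at most two defects.
\end{proof}

Call a schedule $w$ a \textbf{delay} of a schedule $w'$ if $w_{r+1}=w'_r$ for $1\leq r<n$.
The letter $w_1$ is arbitrary.
Given a strategy $\Gamma'$ for $A$ under $w'$, Table~\ref{table.strategy} prescribes a strategy for $A$ under $w$.
From now on, $P=(U,c)$ denotes the actual position and $P'=(U',c')$ the imagined one.

\begin{table}[t]
\begin{framed}
The actual game has schedule $w$, and the imagined game has schedule $w'$.
First, the opening move of the actual game is made; if it belongs to $A$, it is any legal move.
For $1\leq r<n$, \textit{round $r$} consists of imagined move $r$ and actual move $r+1$, which belong to the same party.
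\begin{itemize}
\item
If the round belongs to $B$, let $(a,j)$ be the actual move of $B$.
\begin{itemize}
\item
If $(a,j)$ is legal in the imagined game, copy it there.
\item
Otherwise, imagine that $B$ plays a legal move $(a',j)$ with $\mu(a')$ as small as possible.
\end{itemize}
\item
If the round belongs to $A$, make the imagined move $(a,j)$ prescribed by $\Gamma'$.
\begin{itemize}
\item
If $(a,j)$ is legal in the actual game, copy it there.
\item
If it is not, but $j$ has an actual vacancy, play a legal move $(a',j)$ with $\mu(a')$ as large as possible.
\item
Otherwise, play a \textit{spare move}: legally assign an atom that is unassigned in the actual game but is now assigned in the imagined game.
If there is no such atom, make any legal move.
\end{itemize}
\end{itemize}
Round $n$ consists of the last imagined move, which is forced.
\end{framed}
\caption{\label{table.strategy}Strategy for $A$ under a delay $w$ of $w'$, built from a strategy $\Gamma'$ under $w'$.}
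\end{table}

\begin{lemma}
\label{lem.invariant}
Table~\ref{table.strategy} can always be followed.
At the start of every round, $P$ and $P'$ are near, and $c'=c+e_x$ for some district $x$, where $e_x$ is the $x$th unit vector.
\end{lemma}

\begin{proof}
After the opening move there are exactly two defects, so the claim holds with a single block.
Suppose it holds at the start of round $r<n$.

A district with a vacancy can always legally receive some atom.
Since $c'\geq c$, the substitutes that the table requires exist.
Copying a move leaves the defects unchanged, and making a substitution preserves nearness by Lemma~\ref{lem.repair}.
In both cases $c'-c$ is unchanged.

Now suppose the table calls for a spare move.
Then $c_j=0<c'_j$ at the start of the round, so $j=x$.
After the imagined move we have $c'=c$, and the positions are near by Lemma~\ref{lem.repair}.
At this moment, $|U|=|U'|=n-r>0$.
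If $U\neq U'$, the spare move assigns an atom of $U\setminus U'$.
This removes one defect and creates one token in the same block.
If $U=U'$, there are no defects, and the spare move creates two.
Either way the positions stay near, and $c'-c$ is again a unit vector.
\end{proof}

A single district may receive many substitutes.
The next lemma shows that their costs do not add up.

\begin{lemma}
\label{lem.loss}
Let $\sigma$ and $\sigma'$ be the final actual and imagined maps under Table~\ref{table.strategy}.
Then $g_j(\sigma,\theta)\geq g_j(\sigma',\theta)-1$ for all $j$ and $\theta$.
\end{lemma}

\begin{proof}
Fix $j$ and $\theta$.
Call an atom \textit{good} if its margin is at least $\theta$, and \textit{bad} otherwise.
Define the \textit{deficit} as the number of good atoms assigned to $j$ so far in the imagined game, minus the corresponding number in the actual game.
Before round $1$ it is at most $0$.
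If no round increases it, we are done.

Otherwise, consider the first round that increases the deficit.
In this round, $j$ receives a good atom in the imagined game but not in the actual game.
Let $P$ and $P'$ be the positions at the start of the round, when the deficit is still at most $0$.
Let $\tau$ and $\tau'$ be their completions given by $\sigma$ and $\sigma'$.
It suffices to show that $\tau'$ sends at most one more good atom to $j$ than $\tau$ does.

\textbf{Case I:} $c_j=0$.
This includes round $n$ and rounds with a spare move.
Lemma~\ref{lem.invariant} gives $c'_j\leq1$, so $\tau'$ sends at most one atom to $j$.

\textbf{Case II:} $c_j>0$ and the round belongs to $A$.
The actual move used a substitute of largest possible margin, and this substitute was bad.
Hence no completion of $P$ sends a good atom to $j$.
Apply Lemma~\ref{lem.exchange} to $\tau'$, with the roles of the positions exchanged.
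It follows that $\tau'$ sends at most one good atom to $j$.

\textbf{Case III:} $c_j>0$ and the round belongs to $B$.
The actual move put a bad atom $a$ in $j$, while the imagined substitute of smallest possible margin was good.
Hence no completion of $P'$ sends a bad atom to $j$.
By Lemma~\ref{lem.exchange}, $\tau$ sends at most one bad atom to $j$, and it sends none if $c'_j>c_j$.
Since $\tau(a)=j$, we conclude that $c'_j\leq c_j$ and that $\tau$ sends exactly $c_j-1$ good atoms to $j$.
Meanwhile, $\tau'$ sends at most $c_j$ atoms there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
In Table~\ref{table.strategy}, the imagined game is a legal play in which $A$ follows $\Gamma'$, so its final map is an outcome of $\Gamma'$.
By Lemma~\ref{lem.loss}, one delay thus costs at most $1$ in every count $g_j(\cdot,\theta)$.
The $D$-batch schedule that $Y$ starts arises from the one that $X$ starts by $D$ successive delays, each of which prepends the letter $Y$.
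Applying the construction $D$ times gives~\eqref{eq.main}.
The bound on tallies follows from
\[
t_j(\sigma)=-m_j+\int_{-1}^1g_j(\sigma,\theta)\,d\theta.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.symmetry}]
Apply Theorem~\ref{thm.main} to an optimal strategy for either order of play.
Each average margin $t_j/m$ falls by at most $2D/m$, which gives the inequalities in (a).
The functions $s_A$ and $s_B$ are nondecreasing, and for each $q\in[k]$, the swings at which they reach $q$ differ by at most $2D/m$.
The functions agree outside the $k$ resulting intervals.

For (b), lowering $t_j/m$ by at most $2D/m$ lowers $\Pr(t_j/m+\xi_j>0)$ by at most $2\rho D/m$.
Averaging over $j$ gives the first bound.
If the swings are symmetric, then on every map, the payoff to $A$ under $-\mu$ equals the payoff to $B$ under $\mu$.
Exchanging the names of the parties gives $V_A(-\mu)=1-V_B(\mu)$, and the second bound follows.
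\end{proof}

In the model of~\cite{MV,LA}, a single voter can decide a district, and it is natural to vary the number of voters rather than the swing.
A simpler version of Table~\ref{table.strategy} gives a precise form of the conjecture of Liang and Amenta.

\begin{proposition}
\label{prop.voters}
Suppose $D=1$, every list is $[k]$, and every atom is a voter for $A$ or for $B$.
Let $W_X(v)$ be the number of strict majorities that $A$ can guarantee when it has $v$ voters and $X$ starts.
If $\{X,Y\}=\{A,B\}$ and $v+k\leq n$, then
\[
W_Y(v+k)\geq W_X(v)-1.
\]
\end{proposition}

\begin{proof}
Give $A$ a total of $v+k$ voters in the actual game, and $v$ voters in the imagined game, where it plays optimally.
Arrange the rounds as in Table~\ref{table.strategy}.
Copy each move into the same district, using a voter of the same party if one remains.
When the district is already full in the actual game, make a spare move, using an $A$-voter if one remains.

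Call the opening move and the spare moves \textit{extra}.
After an extra move into district $x$, we have $c'=c+e_x$ until the imagined move that fills $x$.
Pair the extra move with that imagined move, and pair every other move with its copy.
Paired moves go to the same district.
Extra moves go to distinct districts, so there are at most $k$ of them.

Suppose all copies so far have preserved the party of the voter, and $i$ extra moves have been made.
Then the actual game has at least $k-i$ more unassigned $A$-voters than the imagined game.
Hence any further spare move can use an $A$-voter, and any imagined $A$-voter can be copied.
Any actual $B$-voter can also be copied, since the imagined game has more unassigned voters in total.

So when a copy first changes the party of the voter, either the imagined game has no $A$-voters left or the actual game has no $B$-voters left.
Both conditions persist.
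It follows that no pair consists of an imagined $A$-voter and an actual $B$-voter, except possibly the pair containing the opening move.
In all districts but one, $A$ therefore has at least as many actual voters as imagined voters.
\end{proof}

We now turn to more general rules.
Partition the atoms into $T$ \textbf{classes}, and put $N=Tk$.
The \textit{type} of a move $(a,j)$ is the pair consisting of the class of $a$ and the district $j$.
Let $x(\sigma)\in\mathbb{Z}^N$ count the assignments of each type in a map $\sigma$.
A system of \textbf{linear rules} declares $\sigma$ admissible exactly when $Gx(\sigma)\leq b$, for an integer matrix $G$ and an integer vector $b$.

For example, suppose precinct populations are unequal but bounded.
The class of a precinct can then record its population, its minority population, its vote totals, and its cell in a fixed coarse grid.
Linear rules can bound the population of each district from both sides, impose a fixed rational lower bound on its minority share, and cap its moment of inertia about a fixed grid point.
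The matrix $G$ does not depend on the number of precincts.

Call two schedules \textbf{$D$-close} if, for every $r$, the numbers of $A$'s among their first $r$ letters differ by at most $D$.
The two $D$-batch schedules are $D$-close to each other and to the alternating schedules.

\begin{theorem}
\label{thm.linear}
For every $T$, $k$ and $G$, there is a constant $C$ such that the following holds for all class sizes and all $b$ that allow an admissible map.
Let $D\geq1$, and let $w$ and $w'$ be $D$-close schedules.
For every strategy $\Gamma'$ of $A$ under $w'$, there is a strategy $\Gamma$ of $A$ under $w$ such that every outcome $\sigma$ of $\Gamma$ satisfies
\[
\|x(\sigma)-x(\sigma')\|_1\leq CD
\]
for some outcome $\sigma'$ of $\Gamma'$.
\end{theorem}

In the example above, the order of play is thus worth $O(D)$ votes in total, however large the state is.

The proof uses the sensitivity theorem of Cook, Gerards, Schrijver and Tardos~\cite{CGST}; see also~\cite[Corollary~17.2a]{Schrijver}.
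Let $H$ be an integer matrix with $N$ columns whose subdeterminants are at most $\Delta$ in absolute value.
Suppose a linear function has a finite maximum over the integer solutions of $Hz\leq f$, and also over those of $Hz\leq f'$.
The theorem states that every optimal solution of the first program is within $\ell_\infty$-distance $N\Delta(\|f-f'\|_\infty+2)$ of an optimal solution of the second.

\begin{proof}[Proof of Theorem~\ref{thm.linear}]
Consider a legal partial assignment with count vector $y$.
The count vectors of its admissible extensions are the integer vectors $z$ that have the prescribed class totals and satisfy $Gz\leq b$ and $z\geq y$.
Write these conditions as $Hz\leq f$.
The matrix $H$ depends only on $T$, $k$ and $G$.
Let $\Delta\geq1$ bound its subdeterminants.

For a type $p$, let $h_p(y)$ be the maximum of $z_p-y_p$ over these vectors $z$.
At most $h_p(y)$ further moves of type $p$ can ever be made, and one is currently legal exactly when $h_p(y)>0$.
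If two legal count vectors satisfy $\|y-y'\|_1\leq d$, the sensitivity theorem gives
\begin{equation}
\label{eq.sensitivity}
|h_p(y)-h_p(y')|\leq N\Delta(d+2)+d.
\end{equation}

Run the actual and imagined games simultaneously, and give each game a queue of types waiting to be copied into it.
At time $r$, first make the \textit{original} moves.
These are the actual move of $B$ if $w_r=B$, and the imagined move prescribed by $\Gamma'$ if $w'_r=A$.
Append the type of each original move to the queue of the other game.
Then, in each game that still needs its $r$th move, remove the first entry from its queue and make a legal move of that type.
If the queue is empty, make any legal move and call it a \textit{filler}.
If the entry has no legal move, make any legal move and record a \textit{failure} of the entry's type.

Let $\eta_r$ be the number of $A$'s among the first $r$ letters of $w'$, minus the corresponding number for $w$.
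After time $r$, the length of either queue is $\eta_r$ plus the number of fillers made in its game.
Whenever a filler is made, this length is $0$.
Since $|\eta_r|\leq D$, each game has at most $D$ fillers, and each queue has at most $2D+1$ entries at any moment.
Successful copies cancel in the difference of the two count vectors $y$ and $y'$.
So after $F$ failures,
\begin{equation}
\label{eq.distance}
\|y-y'\|_1\leq2(2D+1)+2D+2F\leq8D+2F.
\end{equation}

List the types that ever fail as $p_1,\ldots,p_l$, in order of first failure, so that $l\leq N$.
Let $F_i$ be the number of failures of $p_i$ in the whole game, and put
\[
d_i=8D+2(F_1+\cdots+F_i).
\]
Just before the first failure of $p_i$, inequality~\eqref{eq.distance} gives $\|y-y'\|_1\leq d_{i-1}$.
At that moment $h_{p_i}$ vanishes in one game.
By~\eqref{eq.sensitivity}, the two games together allow at most $N\Delta(d_{i-1}+2)+d_{i-1}$ further moves of type $p_i$.
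Each failure of $p_i$ consumes a queue entry.
This entry either comes from one of those further moves or is among the at most $4D+2\leq d_{i-1}$ entries already waiting.
Therefore
\[
F_i\leq N\Delta(d_{i-1}+2)+2d_{i-1}\leq4N\Delta d_{i-1},
\]
and so $d_i\leq9N\Delta d_{i-1}$.
By~\eqref{eq.distance}, the final count vectors differ by at most $d_l$.
The theorem holds with $C=8(9N\Delta)^N$.
\end{proof}

\section{Discussion}

On every list geometry, the order of play in Utility Ghost is worth at most one precinct per district.
The resulting symmetry comes from having small precincts, so it is available to a state with only two districts.
It does not require a long game either.
With $D\approx\varepsilon m$, the protocol lasts about $k/\varepsilon$ turns, regardless of the number of precincts, and the order of play is worth a swing of at most about $2\varepsilon$.

Theorem~\ref{thm.main} transfers strategies, so it applies to any objective that is nondecreasing in the tallies.
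One example is the probability of holding a majority of seats, an objective raised in~\cite{MV}.
Each party may use its own estimates of the margins, and no assumption is made about what its opponent wants.

These results have limits.
A district decided by less than one precinct can still change hands with the order of play, as in Section~\ref{sec.border}.
For this reason, our theorems do not imply the exact tie that Mixon and Villar prove in their special case.
Symmetry also does not imply proportionality, and we do not determine the seats--votes curve.
Finally, the lists are taken as given, and whoever chooses them can influence the result.

Two questions remain.
The constant in Theorem~\ref{thm.linear} is far too large for practical use.
For which realistic rules on precincts of unequal population can it be replaced by a small polynomial?
Contiguity is the harder question.
It can be enforced through lists by fixing cores, but Section~\ref{sec.ring} shows that admitting all contiguous maps can hand the opener almost every seat.
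That example is one-dimensional.
It would be interesting to know whether the opener can retain a nonvanishing advantage on a large square grid with a fixed number of districts.

\end{document}
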